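# Constant, almost constant or logarithmic regret in decentralized asynchronous multiplayer bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous multiplayer bandits, each player is active at random rounds, and active players who pull the same arm earn nothing. Known algorithms with regret guarantees use a central controller or explicit messages. For identical players, the best of them have constant regret when the optimal assignment uses every arm.

We study players with no communication channel, no ranks and no shared randomness, whose activation probabilities may differ. Even without observing collisions, they can achieve logarithmic regret and match the centralized $O(\sqrt{T\log T})$ worst-case bound up to an additive polylogarithmic term. With equal activation probabilities, they also achieve constant regret when the optimal assignment uses every arm. With unequal probabilities, we prove that this is impossible in general. The optimal rate is then $\Theta(\log T)$ without collision sensing. With collision sensing, the regret can be brought down to the iterated logarithm $O(\log^* T)$, but not to a constant.

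## 1 Introduction

A player facing a stochastic multi-armed bandit must keep sampling arms that look bad, and so pays a regret of order $\log T$ over $T$ rounds (Lai and Robbins, 1985). Multiplayer bandits model radio devices that share channels: players who pull the same arm collide and earn nothing. When all players act at every round, decentralization does not change the order of the regret, because deliberate collisions can carry messages (Boursier and Perchet, 2019; Huang et al., 2022).

Internet of Things devices outnumber the channels and transmit only occasionally. The asynchronous multiplayer multi-armed bandit (AMMAB) of Bonnefoi et al. (2017) captures this by activating each player at random. Richard, Boursier and Perchet (2023) found that a central controller can then have *constant* regret. If the best assignment puts a player on every arm, playing it reveals all the means for free.

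They left open the decentralized problem, which is the motivation of the model, and the case of unequal activation probabilities. Arroues-Paykin et al. (2026) still list decentralized learning with unequal probabilities as a major open challenge. We give algorithms for this problem and show that decentralization has a price that does not appear in the synchronous model.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $A\lesssim B$ if $A\le CB$ for a universal constant $C$. The iterated logarithm $\log^*T$ is the number of applications of $\log_2$ needed to bring $T$ to at most $1$. The subscripts $\min$ and $\max$ denote the extreme coordinates of a vector.

**Setting and assumptions.** There are $K\ge2$ arms and $M\ge2$ players. At round $t$, player $i$ chooses an arm $a_i(t)$ and is then active with probability $p_i$. Arm $k$ draws $X_k(t)\in[0,1]$ from a fixed law with unknown mean $\mu_k>0$. All these draws are independent. A player earns the value drawn by her arm if she is the only active player on it, and $0$ otherwise.

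*Without sensing*, a player observes only her own activity and reward. With *collision sensing*, an active player also observes whether she collided. The $p_i$ belong to a known finite set $\Pi\subset(0,1)$, for instance all numbers with a given number of binary digits, and $b=\lceil\log_2|\Pi|\rceil$. A player knows $K$, $M$, $\Pi$, her own $p_i$ and the current round. She does not know the horizon. All players run the same code with private randomness.

For an assignment $a\in[K]^M$, let
$$\gamma_i(a)=p_i\prod_{j\ne i:\,a_j=a_i}(1-p_j),\qquad g_k(a)=\sum_{i:\,a_i=k}\gamma_i(a).$$
Thus $g_k(a)$ is the probability that exactly one player is active on arm $k$. We call $g(a)$ the *profile* of $a$. It satisfies $\|g(a)\|_1\le P:=\min(K,\sum_ip_i)$. The regret is
$$R_T(\mu)=\sum_{t=1}^T\mathbb E\Big[\max_a\langle\mu,g(a)\rangle-\langle\mu,g(a(t))\rangle\Big].$$

The instance $\mu$ is *nondegenerate* if the optimal profile $g^*$ is unique. Its gap is then $\Delta=\min_{g\ne g^*}\langle\mu,g^*-g\rangle$, the minimum being over profiles. The instance is *covered* if, in addition, $g^*$ has no zero coordinate.

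**Contributions.** We introduce a decentralized algorithm, Learn and Listen. Without sensing, its regret is $O(\log T)$ on every nondegenerate instance. Its worst-case regret is $O(\sqrt{KPT\log T})$ plus a term polylogarithmic in $T$ (Theorem 3.1). The leading term matches the centralized UCB bound of Richard et al. (2023).

Our main results concern covered instances.

| | Equal $p_i$ | Unequal $p_i$ |
|---|---|---|
| Centralized | $O(1)$ (Richard et al., 2023) | $O(1)$ |
| Decentralized, collision sensing | $O(1)$ | $O(\log^*T)$, and not $O(1)$ |
| Decentralized, no sensing | $O(1)$ | $\Theta(\log T)$ |

The upper bounds (Theorems 3.1 and 3.2) hold for all $M$, $K$ and $p$. The logarithmic lower bound (Theorem 4.1) holds for all $M\ge K$ and almost every $p$ with $\sum_ip_i\le1$. The lower bound with sensing (Theorem 4.2) also requires many players with comparable $p_i$. Both apply to arbitrarily small perturbations of equal probabilities.

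## 2 Related work

**Asynchronous multiplayer bandits.** Dakdouk (2022) obtains regret of order $T^{2/3}$ with explicit messages. For equal probabilities, Richard et al. (2023) obtain constant or logarithmic regret with a controller, and their 2024 version needs only $O(\log T)$ explicit communications. Arroues-Paykin et al. (2026) prove that the optimal assignment is NP-hard to compute for unequal probabilities, and give approximation algorithms. Periodic activations (Zhou et al., 2025) and arrivals and departures (Fan et al., 2025) are different models, with fewer players than arms.

**Decentralized multiplayer bandits.** Synchronous players can send bits through collisions (Boursier and Perchet, 2019). Logarithmic regret is also possible without sensing (Lugosi and Mehrabian, 2022; Shi et al., 2020; Huang et al., 2022; Pacchiano et al., 2023), and so is $\widetilde O(\sqrt T)$ regret against an oblivious adversary (Gan, 2026). We borrow two ideas from this literature: a player can signal by lowering another's reward, and a positive reward proves that she was alone. Liu and Sellke (2022) show that decentralization is costly when collisions cannot carry information. Our lower bounds allow every form of signalling through collisions.

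**Elimination and optimal design.** Our learning step is phased elimination with a design in the style of Kiefer and Wolfowitz (see Lattimore and Szepesvári, 2020, Chapters 21 and 22). We restart it on squared horizons, as Auer and Ortner (2010) do.

**Distributed computing.** Storing a certificate that is checked locally, and staying silent while it passes, is the principle of silent stabilization and proof labeling schemes (Dolev et al., 1999; Korman et al., 2010). Our lower bounds are related to the cut-and-paste argument of communication complexity (Kushilevitz and Nisan, 1997) and to the coordinated attack problem (Halpern and Moses, 1990). Here the players share no transcript, and some observations are certain evidence about the other players. The main work is to paste their views together consistently.

## 3 Learn and Listen, a decentralized algorithm for AMMAB

### 3.1 Description

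The players learn an optimal assignment together and summarize it in a *record*. They then play it while listening for signs that the record is wrong, which costs nothing. The difficulty is that an early message can be corrupted with a probability independent of $T$. The players may then hold different records, each consistent with what its holder sees. An *audit* detects this.

Epoch $n$ lasts $H_n=2^{2^n}$ rounds. The first epoch is the least $n_0$ with $H_{n_0}\ge MK$. Let $L_n=10\log H_n$ and $e_n=H_n^{-1/4}$. We omit the index $n$ when it is clear.

A player who starts an epoch with a record is a *keeper* for that whole epoch. The others are *learners*. Decisions to adopt or drop a record take effect at the end of the epoch, where all procedures are cut. Ties are broken by a fixed rule. A learner who decodes an ill-formed message pulls arm 1 until the epoch ends.

**Calls.** A call of length $\ell$ computes the OR of one bit per learner. It has one block of $2\ell$ rounds for each arm $k$. At each round of block $k$, a learner pulls $k$ with probability $1/M$, and $k+1$ (modulo $K$) otherwise. The exception is that a learner with bit 1 always pulls $k$ in the second half of the block.

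Each player adds up, over all $k$, her rewards from arm $k$ during block $k$. This gives a sum $S$ over the first halves and a sum $S'$ over the second halves. A learner outputs 1 if her own bit is 1 or if $\sqrt S-\sqrt{S'}>2\sqrt L$.

**Roll call.** Learners start the epoch with stages $s=0,1,\dots$. Stage $s$ consists of $1+2M^2$ calls of length $\ell=2^s$.

1. In the first call, all learners use bit 1. Learner $i$ is *ready* for this stage if $p_i(\sqrt S-\sqrt L)\ge24\sqrt L$.
2. Each learner draws a fresh uniform label in $[2M^2]$. There is then one call per label. A ready learner uses bit 1 in the call of her label, and all other bits are 0.
3. A ready learner who outputs 1 for $M$ labels leaves the roll call. Her rank is the position of her label among them.

After the roll call, players *broadcast* fixed-length messages in rank order, with one call of the final length $\ell$ per bit. They first broadcast their $p_i$.

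**Elimination.** Let $\mathcal G_1$ be the set of all profiles, $\varepsilon_h=P2^{-h}$ and $T_h=16KPL/\varepsilon_h^2$. While $|\mathcal G_h|>1$, the players run phase $h$. Coordinates that vanish on all of $\mathcal G_h$ are ignored.

1. They find $\bar g\in\operatorname{conv}\mathcal G_h$ maximizing $\sum_k\log\bar g_k$, and write it as a convex combination $\sum_j\lambda_jg^j$ of at most $K+1$ profiles of $\mathcal G_h$.
2. For each $j$, they play an assignment with profile $g^j$ for $\lceil\lambda_jT_h\rceil$ rounds. Let $N_k$ be the sum of $g_k(a(t))$ over all these rounds.
3. Each player broadcasts her total reward from each arm, rounded down to a multiple of $L/M$. With $\tilde S_k$ the reported total for arm $k$, they set $\hat\mu_k=\min(1,\tilde S_k/N_k)$.
4. The set $\mathcal G_{h+1}$ retains the $g\in\mathcal G_h$ for which $\langle\hat\mu,g\rangle$ is within $2\varepsilon_h$ of its maximum on $\mathcal G_h$.

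When one profile remains, they play a fixed assignment with that profile.

**Names and records.** The *name* of a player is $K(t-1)+k$, where $t$ and $k$ are the round and arm of her first positive reward in the game. Two players never have the same name.

Let $Z_0=\lceil MK|\Pi|/\min\Pi\rceil$. A *record* consists of an integer size $Z\ge Z_0$ and, for each position $u\in[M]$, a name in $[Z]$, a probability in $\Pi$, an arm $\alpha_u$ and an integer $c_u\in\{2,\dots,Z\}$. The names must be distinct and $\alpha$ must use every arm. Finally, for the listed probabilities,
$$\alpha\text{ is optimal for every }\mu'\in[0,1]^K\text{ such that }\max_u\Big|\mu'_{\alpha_u}\gamma_u(\alpha)-\frac{c_u}Z\Big|\le\frac1Z.\tag{1}$$
Records are numbered by increasing size, so a record of size $Z$ has number at most $Z^{5M}$.

Records are adopted only in designated *writing epochs*, and only if elimination ends in the first quarter of the epoch with a profile that has no zero coordinate. In that case, at the middle of the epoch, each player broadcasts two values:

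- her name, or 0 if she has none or it exceeds $H$;
- her average reward $\tilde Y_u$ over the second quarter, rounded to a multiple of $1/H$, where $u$ is her rank.

If the broadcast ends in time, the players select the first record, if any, that lists their names, probabilities and arms in rank order and satisfies
$$Z^{50M}\le H,\qquad \max_u|\tilde Y_u-c_u/Z|\le1/(2Z).$$
A player adopts it only if it lists her true name and probability at the same position. This becomes her *position*.

**Keepers.** A keeper at position $u$ pulls $\alpha_u$, except during audits. Two sums $(S,S')$ *alert* her if $\sqrt S-\sqrt{S'}>2\sqrt L$ or $S<H^{1/4}$. She drops her record in any of three cases.

1. *Listening test.* She is alerted by her sums in the rounds scheduled for the first call of the stage with $\ell=\sqrt H$.
2. *Rate test.* Her average reward over the second quarter is farther than $1/Z-2e_n$ from $c_u/Z$.
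3. She fails an audit. Audits start at the middle of the epoch.

**Swap audit.** Consider all record numbers $\rho\ne\rho'$ up to $H^{1/20}$, and all pairs $\tau,\tau'$, each a transposition of $[M]$ or the identity. For each choice there are two blocks of $\sqrt H$ rounds. Each player reads $\alpha$ and her position $u$ from her own record.

- A holder of $\rho$ pulls $\alpha_u$ in the first block and $\alpha_{\tau(u)}$ in the second.
- A holder of $\rho'$ pulls $\alpha_{\tau'(u)}$ in both. She fails if her total rewards in the two blocks alert her.
- Other keepers stay on their arms.

**Handshake audit.** This audit uses sensing. It runs in sweeps $j=1,2,\dots$. Sweep $j$ has one round for each number $\rho\le j$ and each pair $\{u,v\}$ of distinct positions. In that round, unfinished holders of $\rho$ at position $u$ or $v$ pull arm 1, and all other unfinished keepers pull arm 2. If the holder at $u$ observes a collision, she *marks* $v$, and conversely.

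A keeper *finishes* when she has marked all other positions, and then returns to her arm. She fails if she has not finished by the end of the epoch.

**The three versions.**

- The *basic version* has no writing epoch.
- The *swap version* is for $|\Pi|=1$. Every epoch is a writing epoch and has a swap audit.
- The *handshake version* has writing epochs $w_1=\max(n_0,6)$ and $w_{j+1}=\lceil2^{w_j/2}\rceil$. There is a handshake audit in the epochs $w_j+1$ only.

Only the last version uses sensing.

### 3.2 Regret bounds

The cost of signalling is measured by $\Lambda=KM^2P(M+K+b)/p_{\min}^3$, which does not depend on $\mu$.

**Theorem 3.1 (Worst-case and logarithmic regret).** *Every version satisfies, for all $\mu$ and $T$,*
$$R_T(\mu)\lesssim\sqrt{KPT\log(MKT)}+\Lambda\log^3(MKT).$$
*If $\mu$ is nondegenerate, the basic version satisfies*
$$R_T(\mu)\lesssim\Big(\frac{KP}\Delta+\Lambda\log^2\frac{MK}\Delta\Big)\log(MKT).$$
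*So do the other two versions if $\mu$ is nondegenerate but not covered.*

For covered instances, define
$$y=\mu_{\min}\min_i\,p_i\prod_{j\ne i}(1-p_j),\qquad D=\frac{4PZ_0}{\Delta y}.$$

**Theorem 3.2 (Constant and almost constant regret).** *Let $\mu$ be covered.*

*(i) With equal activation probabilities and no sensing, the swap version satisfies*
$$\sup_TR_T(\mu)\lesssim\frac{MKP}\Delta\log D+\Lambda M^2\log^3D.$$

*(ii) With arbitrary activation probabilities and collision sensing, the handshake version satisfies $R_T(\mu)\le C(1+\log^*T)$, where $C$ depends on the instance but not on $T$.*

*(iii) With arbitrary activation probabilities and no sensing, a central controller can achieve the bound in (i).*

*Proof sketch (see Appendix A).* When all players are learners, calls are reliable and the players emulate centralized elimination. When learners and keepers coexist, the roll call cannot count $M$ players, so its calls grow until all keepers hear them. When all players are keepers, the audit detects disagreement and the rate test detects a wrong record. Hence any error is repaired within two epochs with high probability.

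Identical players can swap arms without changing the profile, so the swap audit is free. A player who swaps with an absent partner changes the load of an arm, and this is heard. The handshake is not free, but it never approves different records and its expected length is bounded. It is therefore needed only after writing epochs, and there are $O(\log^*T)$ of those. ∎

## 4 Lower bounds

In this section rewards are Bernoulli. The players may have ranks and shared randomness, and may know $p$, $T$ and the three instances below. Call $p$ *generic* if $a\mapsto g(a)$ is injective. Almost every $p$ is generic, since distinct assignments give distinct polynomial maps of $p$. For three instances, let
$$V_T=\inf_{\text{decentralized algorithms}}\ \max_{j\in\{0,1,2\}}R_T(\mu^j).$$
If the instances are covered, the centralized analogue of $V_T$ is bounded, by Theorem 3.2(iii).

**Theorem 4.1 (Lower bound without sensing).** *Let $M\ge K$, and let $p$ be generic with $\sum_ip_i\le1$. There are covered instances $\mu^0,\mu^1,\mu^2$ and $c>0$ such that, without sensing, $V_T\ge c\log T$ for all large $T$.*

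*Proof sketch (see Appendix B).* Take $p=(0.4,0.2)$ and
$$\mu^1=(0.52,0.51),\qquad\mu^2=(0.50,0.49),\qquad\mu^0=(0.50,0.51).$$
The assignment $(1,2)$ is optimal for $\mu^1$ and $\mu^2$ but not for $\mu^0$. When it is played under $\mu^0$, player 1 sees what she would see under $\mu^2$, and player 2 sees what she would see under $\mu^1$.

Only the rounds in which a player leaves this assignment can expose the mistake. We couple the two runs so that these rounds never produce a contradiction. If the regret is at most $R$, there are $O(R)$ such rounds, and both players are misled with probability $e^{-O(R)}$. Hence $R\ge Te^{-O(R)}$. ∎

A sensed collision proves that someone else is present, so this argument fails with sensing. However, a collision does not reveal who is present.

**Theorem 4.2 (Lower bound with sensing).** *Under the assumptions of Theorem 4.1, suppose also that $M\ge800K^2$ and $p_{\max}\le2p_{\min}$. For the same instances, $V_T\to\infty$ even with collision sensing.*

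*Proof sketch (see Appendix B).* With bounded regret, the players eventually stop signalling. We then mislead them one at a time. While one player goes through what she takes for a full exchange, the others stay on their arms. The arms are crowded, so every collision she expects can be supplied without changing the law of any other player's observations. After $M$ such episodes, everyone is satisfied with a wrong assignment. ∎

## 5 Conclusion, open problems and future work

Decentralized asynchronous players can achieve logarithmic and square-root regret with neither a channel nor sensing. Constant regret survives decentralization for identical players. For unequal players it is lost in general, and sensing then changes the order of the regret.

Several questions remain. With sensing, we do not know the exact rate between unbounded and $\log^*T$. The lower bounds assume $\sum_ip_i\le1$. When some arm is unused, our coefficient of $\log T$ involves $\Lambda$ and the smallest gap, whereas that of Richard et al. (2023) involves only gaps related to the unused arms.

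The algorithm is not meant to be practical. Its overhead is large, our constant in Theorem 3.2(ii) is exponential in $M$, and we ignore computation. Removing the knowledge of $M$ or the common clock is also open.

## References

- S. Arroues-Paykin, E. Boursier, V. Perchet (2026). Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514.
- P. Auer, R. Ortner (2010). UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*.
- R. Bonnefoi, L. Besson, C. Moy, E. Kaufmann, J. Palicot (2017). Multi-armed bandit learning in IoT networks: learning helps even in non-stationary settings. *CROWNCOM*.
- E. Boursier, V. Perchet (2019). SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- H. Dakdouk (2022). *Massive multi-player multi-armed bandits for Internet of Things networks*. PhD thesis, IMT Atlantique.
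- S. Dolev, M. Gouda, M. Schneider (1999). Memory requirements for silent stabilization. *Acta Informatica*.
- J. Fan, C. Zhao, S. Li, S. Wang (2025). Decentralized asynchronous multi-player bandits. arXiv:2509.25824.
- C. Gan (2026). Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.
- J. Halpern, Y. Moses (1990). Knowledge and common knowledge in a distributed environment. *Journal of the ACM*.
- W. Huang, R. Combes, C. Trinh (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*.
- A. Korman, S. Kutten, D. Peleg (2010). Proof labeling schemes. *Distributed Computing*.
- E. Kushilevitz, N. Nisan (1997). *Communication Complexity*. Cambridge University Press.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
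- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- A. Liu, M. Sellke (2022). The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*.
- G. Lugosi, A. Mehrabian (2022). Multiplayer bandits without observing collision information. *Mathematics of Operations Research*.
- A. Pacchiano, P. Bartlett, M. Jordan (2023). An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*.
- H. Richard, E. Boursier, V. Perchet (2023). Constant or logarithmic regret in asynchronous multiplayer bandits. arXiv:2305.19691.
- H. Richard, E. Boursier, V. Perchet (2024). Constant or logarithmic regret in asynchronous multiplayer bandits with limited communication. *AISTATS*.
- C. Shi, W. Xiong, C. Shen, J. Yang (2020). Decentralized multi-player multi-armed bandits with no collision information. *AISTATS*.
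- D. Zhou, X. Wang, L. Yang, Y. Gao (2025). Distributed algorithms for multi-agent multi-armed bandits with collision. arXiv:2510.06683.

## A Analysis of Learn and Listen

### A.1 Useful bounds and the good event

Consider an epoch in which a record of size $Z$ is held or adopted, and put $x=H^{1/100}$. The condition $Z^{50M}\le H$ gives
$$4\le Z_0\le Z\le x,\qquad MK\le x,\qquad 1/p_{\min}\le x,\qquad L\le x^6.\tag{2}$$
A held record comes from an earlier epoch, so its number is at most $H^{1/20}=x^5$. The stages of the roll call up to $\ell=\sqrt H$ take at most $12KM^2\sqrt H\le H/4$ rounds. The swap audit takes at most $2x^{14}\sqrt H\le H/2$ rounds.

Since names are unique, holders of the same record always have distinct positions. If all players hold the same record, it therefore lists their true probabilities.

**Lemma A.1 (Handshake).** *Suppose all players are keepers. If their records are not all equal, nobody finishes the handshake. If all hold record number $\rho$, then for every integer $j\ge0$ the handshake lasts more than $M^2(\rho+j)^2$ rounds with probability at most $M^2(1-p_{\min}^2)^j$.*

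*Proof.* Until someone finishes, a collision on arm 1 in the round $(\rho,\{u,v\})$ involves holders of $\rho$ at both $u$ and $v$. So all $M$ positions in the record of the first player to finish are occupied, and everyone holds that record.

Now let all hold $\rho$, and suppose that $u$ has not marked $v$ when the round $(\rho,\{u,v\})$ comes. If a finished player sits on arm 1, then $u$ collides with probability at least $p_{\min}^2$. Otherwise no finished player has ever been on arm 1, so all marks so far are mutual. Then $v$ is unfinished and pulls arm 1, and the same bound holds. Every sweep from the $\rho$-th on contains this round. A union bound over $(u,v)$ concludes, since $\rho+j$ sweeps take at most $M^2(\rho+j)^2$ rounds. ∎

Taking $j=\lceil x^{20}\rceil$ and using (2), a handshake with equal records lasts more than $\sqrt H$ rounds with probability at most $H^{-10}$.

**Lemma A.2 (Concentration).** *If $S$ is a sum of independent $[0,1]$-valued variables and $m=\mathbb ES$, then $\mathbb P(|\sqrt S-\sqrt m|\ge\sqrt L)\le2e^{-L}$.*

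*Proof.* Chernoff's bound on either tail at $s$ is $\exp(-[s\log(s/m)-s+m])$. The inequality $\log\sqrt{m/s}\le\sqrt{m/s}-1$ shows that the bracket is at least $(\sqrt s-\sqrt m)^2$. ∎

We *monitor* the following sums, when they are completed within the epoch:

- the sums of a call, including the listening test, when all learners (if any) perform it together and all keepers stay on their arms;
- the total reward of each arm in an elimination phase performed by all players together;
- each player's reward over the second quarter, when all players are committed to fixed arms for that quarter;
- the sums of a swap audit in which all players are keepers.

In each case the past determines whether the situation begins. Given the past at that time, the terms of the sum are independent. We write $m$ for its conditional mean. An epoch has at most $2H^2$ monitored sums.

The *good event* $E_n$ is that every monitored sum of epoch $n$ satisfies $|\sqrt S-\sqrt m|<\sqrt L$, and that a handshake in which all players hold the same record lasts at most $\sqrt H$ rounds. For $n<n_0$, let $E_n$ be the sure event. Given the previous epochs,
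$$\mathbb P(E_n^c)\le4H_n^{-8}+H_n^{-10}\le H_n^{-6}.\tag{3}$$

On $E_n$, monitored sums satisfy $|S-m|\le2\sqrt{mL}+L$. When (2) holds, a monitored second-quarter average, rounded or not, is thus within $6\sqrt{L/H}+1/H\le e_n$ of its mean.

### A.2 Learning

An epoch is *blank* if all players are learners, and *mixed* if there are both learners and keepers.

Let $\ell_0$ be the least power of two above $2704ML/(\mu_{\max}p_{\min}^3)$. Draw all labels of the epoch in advance. Let $\ell_02^J$ be the first call length, from $\ell_0$ on, at which the $M$ labels are distinct. Labels repeat with probability at most $1/4$ in each stage, so $\mathbb P(J\ge j)\le4^{-j}$ and $\mathbb E\,2^J\le2$.

**Lemma A.3 (Roll call).** *On $E_n$ the following hold. In a mixed epoch, no learner leaves the roll call during the first half. In a blank epoch, the roll call does not go beyond length $\ell_02^J$. If it ends, all players leave it together with distinct ranks, and all later broadcasts are correct.*

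*Proof.* In a monitored call, the first sum of learner $i$ has mean
$$m_i=\frac{\ell Wp_i}{1-p_i/M},\qquad W=\frac1M\sum_k\mu_k\prod_{\text{learners }j}\Big(1-\frac{p_j}M\Big)\prod_{\text{keepers }j\text{ on }k}(1-p_j).$$
Thus $\ell Wp_i\le m_i\le2\ell Wp_i$.

Let $i$ be a keeper or a learner with bit 0, and let $m_i,m_i'$ be the means of her two sums. If all bits are 0, then $m_i'=m_i$, so $\sqrt S-\sqrt{S'}<2\sqrt L$. If learner $j$ has bit 1, then
$$m_i'\le\frac{1-p_j}{1-p_j/M}\,m_i\le\Big(1-\frac{p_j}2\Big)m_i,\qquad\text{so}\qquad\sqrt{m_i}-\sqrt{m_i'}\ge\frac{p_j\sqrt{m_i}}4.\tag{4}$$

A ready learner $i$ has $p_i^2m_i\ge576L$, hence $\ell Wp_i^3\ge288L$. If $i$ and $j$ are both ready, then $p_j^2m_i\ge\ell Wp_ip_j^2\ge288L$. The difference in (4) then exceeds $4\sqrt L$, and $i$ outputs 1.

Consequently, all ready learners obtain exactly the set of labels of the ready learners. This set has $M$ elements if and only if all $M$ players are ready learners with distinct labels. In that case all leave together, and the same computation applies to every later call.

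Finally, in a blank epoch $W\ge\mu_{\max}/(4M)$. For $\ell\ge\ell_0$ we get $p_i\sqrt{m_i}\ge26\sqrt L$, so everyone is ready. ∎

**Lemma A.4 (Cost of a blank epoch).** *Given that epoch $n$ is blank, the expected regret incurred on $E_n$ during its first $t$ rounds is*
$$\lesssim\sqrt{KPLt}+\Lambda L^3.\tag{5}$$
*If $\mu$ is nondegenerate, it is also*
$$\lesssim\Big(\frac{KP}\Delta+\Lambda\log^2\frac{MK}\Delta\Big)L+\Lambda L^2,\tag{6}$$
*where the last term is needed only if $\mu$ is covered and $n$ is a writing epoch.*

*Proof.* We work on $E_n$. In phase $h$, the total reward of arm $k$ has mean $\mu_kN_k$, and rounding changes it by at most $L$. Hence
$$|\hat\mu_k-\mu_k|\le\min\Big(1,\ 2\sqrt{L/N_k}+2L/N_k\Big)\le4\sqrt{L/N_k}.$$
First-order optimality of $\bar g$ gives $\sum_kg_k/\bar g_k\le K$ for all $g\in\mathcal G_h$. Since $N_k\ge T_h\bar g_k$, the Cauchy–Schwarz inequality yields
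$$|\langle\hat\mu-\mu,g\rangle|\le4\sqrt{\frac L{T_h}}\sum_k\frac{g_k}{\sqrt{\bar g_k}}\le4\sqrt{\frac{KPL}{T_h}}=\varepsilon_h.$$
So optimal profiles are never eliminated, and profiles in $\mathcal G_h$ have gap at most $8\varepsilon_h$.

The play of phase $h$ costs at most $8\varepsilon_h(T_h+K+1)=128KPL/\varepsilon_h+8(K+1)\varepsilon_h$. The second terms add up to $O(KP)\lesssim\Lambda$. For any $\varepsilon>0$, the first terms with $\varepsilon_h\ge\varepsilon$ add up to $O(KPL/\varepsilon)$, and the other phases cost at most $8\varepsilon t$. Optimizing $\varepsilon$ gives the first term of (5). If $\mu$ is nondegenerate, only phases with $8\varepsilon_h\ge\Delta$ are run, which gives the term $KPL/\Delta$.

It remains to count calls. A call costs at most $2K\ell P\mu_{\max}$. With $\ell\le\ell_02^J$, this is $O(KMPL/p_{\min}^3)$ in expectation. In units of this cost:

- the roll call and the broadcast of $p$ take $O(M^2+Mb)$ calls;
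- the phases take $O(MKL^2)$ calls, since there are $O(L)$ phases, each with $MK$ messages of $O(L)$ bits;
- if $\mu$ is nondegenerate, the phases take $O(MK\log^2(MK/\Delta))$ calls, since there are $O(\log(MK/\Delta))$ phases and each message is an integer at most $M(T_h+K+1)/L\lesssim MK(1+P/\Delta^2)$;
- the broadcast for a record takes $O(ML)$ calls, and occurs only in a writing epoch whose remaining profile has no zero coordinate.

Adding these gives (5) and (6). ∎

### A.3 Recovery from errors

Epoch $n$ is *settled* if all players hold the same record and the true rates $y_u=\mu_{\alpha_u}\gamma_u(\alpha)$ satisfy
$$|y_u-c_u/Z|\le1/Z-3e_n\qquad\text{for all }u.$$
Then $\alpha$ is optimal by (1), and $y_u\ge1/Z\ge1/x$.

**Lemma A.5 (Alerts).** *On $E_n$, let two monitored sums of a keeper have means $m,m'$. If $m'\le(1-p_{\min}/2)m$, they alert her. If $m=m'\ge\sqrt H/x$, they do not.*

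*Proof.* In the first case, suppose that $S\ge H^{1/4}=x^{25}$. By (2), $\sqrt m\ge x^{12}$, so $\sqrt m-\sqrt{m'}\ge x^{11}/4>4\sqrt L$ and she is alerted. In the second case, $\sqrt S-\sqrt{S'}<2\sqrt L$ and $\sqrt S\ge x^{24.5}-x^3\ge x^{12.5}$. ∎

**Lemma A.6 (Transitions).** *On $E_n$:*

*(a) if epoch $n$ is blank, the next is blank or settled;*

*(b) if it is settled, the next is settled;*

*(c) if it is mixed, the next is blank;*

*(d) if all players are keepers and nobody drops her record, the next is settled.*

*In particular, on $E_{n-2}\cap E_{n-1}$, epoch $n$ is blank or settled.*

*Proof.* Whenever (2) holds, $3e_{n+1}=3e_n^2\le e_n$ and $2e_n\le1/(2Z)$.

(a) Broadcasts are correct, so either nobody adopts a record or all adopt the same one. In the second case, $|y_u-c_u/Z|\le1/(2Z)+e_n\le1/Z-3e_{n+1}$.

(b) The rate test passes because averages are within $e_n$ of $y_u$. The listening test passes by Lemma A.5. A handshake finishes by definition of $E_n$. In a swap audit, players test their sums only when $\rho'$ is their record. Both blocks then use the assignment $\alpha\circ\tau'$. As the $p_i$ are equal, the player at $u$ has rate $y_{\tau'(u)}\ge1/x$ in both blocks, and she is not alerted.

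(c) By Lemma A.3, no learner adopts a record, and the stage with $\ell=\sqrt H$ takes place. All learners use bit 1 in its first call. By (4) and Lemma A.5, every keeper drops her record.

(d) We first show that all records are equal. In the handshake version, let $w<n$ be the last writing epoch. Every player already held her present record in epoch $w+1\le n$, and passed its audit. Lemma A.1 gives equality.

In the swap version, suppose that two records $\rho\ne\rho'$ are held. Record $\rho$ has both occupied and vacant positions, and it uses at least two arms. So it has an occupied position $u$ and a vacant position $v$ with $\alpha_u\ne\alpha_v$. With $\tau=(u\ v)$, exactly one player changes arm between the two blocks, and she moves to $k=\alpha_v$. Record $\rho'$ uses every arm, so some $\tau'$ places one of its holders on $k$. That holder's mean is multiplied by $1-p_{\min}$ in the second block. She drops her record by Lemma A.5, a contradiction.

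So the records are equal. All rate tests pass, which gives $|y_u-c_u/Z|\le1/Z-e_n\le1/Z-3e_{n+1}$.

For the last claim, (a), (c) and (d) show that a good epoch is followed by a blank, mixed or settled one. Then apply (a), (b) or (c). ∎

### A.4 Proof of Theorem 3.1

We charge $PH_n$ for epoch $n$ whenever one of $E_{n-2},E_{n-1},E_n$ fails. By (3) and $H_{n+2}=H_n^4$, the total expected charge is at most
$$3P\sum_{n\ge n_0}H_n^4H_n^{-6}\lesssim1.\tag{7}$$
All other epochs are good, and either blank or settled.

A settled epoch has no regret outside audits. The swap audit has no regret either, since permuting identical players preserves the profile. A good handshake costs at most $P\sqrt{H_n}$, and it starts before time $T$ only if $H_n\le2T$. These costs add up to $O(P\sqrt T)\lesssim\sqrt{KPT}$.

Epochs that start by time $T$ have $H_n\le(MKT)^2$, so their $L_n$ add up to $O(\log(MKT))$. Summing (5) with the Cauchy–Schwarz inequality proves the first bound.

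In the cases of the second bound, no epoch is settled and the last term of (6) is absent. Summing (6) proves it. ∎

### A.5 Proof of Theorem 3.2

Let $\mu$ be covered. Note that $D\ge16$, and that $M$, $K$, $Z_0$, $1/y$ and $1/\Delta$ are all at most $D$. Under any assignment, each player gets a positive reward with probability at least $y$. Hence, for every integer $z$,
$$\mathbb P(\text{some player does not get a name}\le z)\le M(1-y)^{\lfloor z/K\rfloor}.\tag{8}$$
Let $Z^*$ be the maximum of $\lceil D\rceil$ and all the names. By (8), all moments of $Z^*$ are finite.

**Lemma A.7 (Adoption).** *A record adopted in a good blank epoch has size at most $Z^*$. Moreover, let $H^*=D^{C_0M}$ for a large universal $C_0$. For every writing epoch with $H_n\ge H^*$, there is an event $F_n$ of probability at least $1-2/H_n$ with the following property: if epoch $n$ is blank and $E_n\cap F_n$ holds, then epoch $n+1$ is settled.*

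*Proof.* Suppose that the true names and the averages are broadcast in a good blank epoch. The assignment played has profile $g^*$. Take any $Z\ge Z^*$ with $Z^{50M}\le H$, and let $c_u$ be the integer nearest to $Z\tilde Y_u$. Then $|y_u-c_u/Z|\le1/Z$. Since $y_u\ge y\ge4/Z$, we have $c_u\in\{2,\dots,Z\}$.

Every arm is used and $\gamma_u\ge y$. So any $\mu'$ as in (1) satisfies $\|\mu'-\mu\|_\infty\le2/(Zy)\le\Delta/(2P)$, and $g^*$ is optimal for $\mu'$. Thus an admissible record of size $Z$ exists. Records are numbered by increasing size, so the first claim follows. It is trivial when $(Z^*)^{50M}>H$.

Now let $z=\lfloor H^{1/(50M)}\rfloor$ and $F_n=\{Z^*\le z\}\cap\{2^J\le\sqrt H\}$. For large $C_0$ we have $z\ge D^{10}$, so
$$y\lfloor z/K\rfloor\ge z^{0.8}/2\ge51M\log(z+1)\ge\log(MH).$$
By (8) and the tail of $J$, $\mathbb P(F_n^c)\le2/H$.

On $F_n$, all names are acquired before the middle of the epoch. On $E_n\cap F_n$, the counts in the proof of Lemma A.4 show that the roll call, the phases and all broadcasts last at most $D^{O(1)}L^2\sqrt H\le H/4$ rounds. A record is therefore adopted, and Lemma A.6(a) concludes. ∎

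**Proof of (i).** Settled epochs are free, and errors cost $O(1)$ by (7). It remains to sum (6) over the blank epochs.

The epochs with $H_{n-1}<H^*$ have $L_n\lesssim M\log D$. As $L_n$ doubles, they contribute
$$\lesssim\Big(\frac{KP}\Delta+\Lambda\log^2D\Big)M\log D+\Lambda M^2\log^2D.$$
If $H_{n-1}\ge H^*$, Lemmas A.6 and A.7 show that epoch $n$ is settled on $E_{n-3}\cap E_{n-2}\cap E_{n-1}\cap F_{n-1}$. It is therefore blank with probability $O(H_n^{-1/2})$. Since $\sum_nH_n^{-1/2}L_n^2\lesssim1$, these epochs contribute $O(KP/\Delta+\Lambda\log^2D)$. ∎

**Proof of (ii).** Constants may now depend on the instance. By (6), a good blank epoch costs $O(4^n)$.

For large $j$, all epochs after $w_j$ are settled on $F_{w_j}\cap\bigcap_{n\ge w_j-2}E_n$. This event fails with probability $O(1/H_{w_j})$. So the blank epochs in $(w_j,w_{j+1}]$ contribute
$$O\big(4^{w_{j+1}}/H_{w_j}\big)=O\big(4^{2^{w_j/2}}\,2^{-2^{w_j}}\big),$$
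which is summable in $j$.

By Lemma A.1, the handshake of a settled epoch with record number $\rho$ has expected cost $O(\rho^2)$. Consider an epoch $n'$ in which some player adopted this record. If $E_{n'-2}\cap E_{n'-1}\cap E_{n'}$ holds, that epoch was good and blank, so $\rho\le(Z^*)^{5M}$ by Lemma A.7. This event fails with probability at most $3H_{n'}^{-3/2}$, and in any case $\rho\le H_{n'}^{1/10}$. Hence, uniformly in $n$,
$$\mathbb E\big[\rho^2\,\mathbf 1\{n\text{ is settled}\}\big]\le\mathbb E\big[(Z^*)^{10M}\big]+3\sum_{n'}H_{n'}^{-3/2+1/5}<\infty.$$

Each audit in a settled epoch thus costs $O(1)$. Once $w_j\ge8$, we have $w_{j+1}/4\ge2^{w_j/4}$. So there are $O(1+\log^*T)$ audits before time $T$. Adding (7) concludes. ∎

**Proof of (iii).** The controller simulates the swap version, but replaces the audit by a direct comparison of the records. It discards them if they differ. Equality of the $p_i$ was used only in the swap audit, so the proof of (i) applies. ∎

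## B Proofs of the lower bounds

### B.1 The three instances

**Lemma B.1.** *Let $M\ge K$ and let $p$ be generic. There are covered $\mu^0,\mu^1,\mu^2\in(0,1)^K$ and an assignment $a$ such that:*

- *$a$ is the unique optimal assignment for $\mu^1$ and $\mu^2$, and is not optimal for $\mu^0$;*
- *$\mu^0_k\in\{\mu^1_k,\mu^2_k\}$ for every $k$;*
- *$a$ is optimal when all means equal $1/2$.*

*Proof.* With equal means, every optimal assignment uses all arms. Otherwise some arm has at least two players, and moving one of them to an empty arm increases the reward. Take an open cube $U\subset(0,1)^K$ centered at $(1/2,\dots,1/2)$, so small that any assignment optimal at a point of $U$ is optimal at its center.

As $p$ is generic, almost every point of $U$ has a unique optimal assignment. As $U$ is invariant under permutations of the arms, at least two assignments arise in this way. Join two points with different unique optima by a segment. After perturbing the endpoints, the segment avoids the finitely many subspaces orthogonal to two linearly independent differences of profiles, since these have codimension two.

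Let $a$ be the optimum at the first endpoint, and let $\bar\mu$ be the first point of the segment where $a$ is not the only optimum. The vectors $g(a)-g(a')$, for $a'\ne a$ optimal at $\bar\mu$, are then positive multiples of a single vector $v$. Since $\langle\bar\mu,v\rangle=0$, the vector $v$ has two nonzero coordinates $k$ and $l$. With $f_k,f_l$ the corresponding basis vectors, set
$$\mu^1=\bar\mu+\varepsilon\Big(\frac{2f_k}{v_k}-\frac{f_l}{v_l}\Big),\qquad\mu^2=\bar\mu+\varepsilon\Big(\frac{2f_l}{v_l}-\frac{f_k}{v_k}\Big),\qquad\mu^0=\bar\mu-\varepsilon\Big(\frac{f_k}{v_k}+\frac{f_l}{v_l}\Big).$$
Their inner products with $v$ are $\varepsilon$, $\varepsilon$ and $-2\varepsilon$.

For small $\varepsilon>0$, these points lie in $U$ and their optimal assignments are among those of $\bar\mu$. So $a$ is the unique optimum for $\mu^1$ and $\mu^2$. The unique optimum for $\mu^0$ is the $a'$ with the largest multiple of $v$. ∎

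We fix these objects and let $\Delta$ be the smallest of the three gaps. For each player $i$, choose $\nu^i\in\{\mu^1,\mu^2\}$ with $\nu^i_{a_i}=\mu^0_{a_i}$.

### B.2 Splicing runs

Let $\omega$ collect all the randomness of the algorithm, shared or private. Given $\omega$, each player's action is a function of her past observations. The *outcome* of a round is the vector of the $M$ observations. It is *feasible* for an assignment if it has positive probability under $\mu^0$. Feasibility is the same for all means in $(0,1)^K$. Let $\kappa\in(0,1)$ be the least probability under $\mu^0$ of a feasible outcome, over all assignments.

**Lemma B.2 (Change of measure).** *Let $\mathbb Q$ generate $\omega$ with its usual law, and then one outcome per round, possibly with auxiliary randomness. Suppose each outcome is feasible for the assignment that the algorithm plays. Let $N$ count the rounds $t\le T$ in which the conditional law of the outcome, given the whole past, differs from its law under $\mu^0$. If an event $F$ depends on $\omega$ and the first $T$ outcomes and $\mathbb Q(F)\ge1/2$, then*
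$$\mathbb P_{\mu^0}(F)\ge\tfrac14\,\kappa^{2\mathbb E_{\mathbb Q}N}.$$

*Proof.* Given the whole past, the Kullback–Leibler divergence of the outcome from its law under $\mu^0$ is at most $\log(1/\kappa)$ in the counted rounds, and $0$ in the others. By convexity and the chain rule, the divergence between the two laws of $\omega$ and the outcomes is at most $\mathbb E_{\mathbb Q}N\log(1/\kappa)$. By data processing, it is at least $\frac12\log(1/\mathbb P_{\mu^0}(F))-\log2$. ∎

We build $\mathbb Q$ from $M$ *copies* of the whole game, all with the same $\omega$. The *spliced outcome* gives player $i$ the observation that she receives in copy $i$. By induction, she then acts as she does in copy $i$.

In each round we couple the random draws of the copies, keeping the correct conditional law within each copy. Each copy is therefore, on its own, a true run of the algorithm. A copy *deviates* in a round if its assignment is not $a$. This is known before the draws of that round.

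Suppose that no copy deviates and that each copy $i$ uses the means $\nu^i$. The *natural coupling* uses the same activations in all copies, and the same value $X_k$ in all copies $i$ with $a_i=k$. The other values are drawn independently. Since $\nu^i_{a_i}=\mu^0_{a_i}$, the spliced outcome has exactly its law under $\mu^0$.

### B.3 Proof of Theorem 4.1

Fix an algorithm and let $R=\max_jR_T(\mu^j)$. Copy $i$ uses the means $\nu^i$ throughout. When no copy deviates, use the natural coupling.

In the other rounds, make the events "player $i$ is active in copy $i$" disjoint, which is possible because $\sum_ip_i\le1$. Draw the rest of each copy conditionally on whether its event occurs. The spliced outcome reports at most one active player, with reward 0 or 1. Without sensing, this is feasible for every assignment.

Each copy deviates at most $R/\Delta$ times in expectation. So the number of rounds in which some copy deviates has mean at most $MR/\Delta$, and it bounds $N$. Let $F$ be the event that $a$ is played at least $T/2$ times. If $R\le\Delta T/(4M)$, Markov's inequality gives $\mathbb Q(F)\ge1/2$. Lemma B.2 then yields
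$$R\ge R_T(\mu^0)\ge\frac{\Delta T}2\,\mathbb P_{\mu^0}(F)\ge\frac{\Delta T}8\,\kappa^{2MR/\Delta}.$$
Every algorithm thus satisfies this inequality or $R>\Delta T/(4M)$. Therefore
$$\liminf_{T\to\infty}\frac{V_T}{\log T}\ge\frac{\Delta}{2M\log(1/\kappa)}>0.\qquad∎$$

### B.4 Proof of Theorem 4.2

**Lemma B.3 (Crowded arms).** *The least number $d$ of players on an arm under $a$ satisfies $d-2\ge\sqrt{8M}$.*

*Proof.* For a set $A$ of players, let $s(A)=\sum_{i\in A}p_i\le1$ and
$$\varphi(A)=\mathbb P(\text{no player of }A\text{ is active})-\mathbb P(\text{exactly one is active}).$$
Then $1-2s(A)\le\varphi(A)\le1-s(A)/2$. Adding player $i$ to $A$ changes the probability that exactly one player is active by $p_i\varphi(A)$.

Let $A$ be a largest group of $a$, let $i\in A$, and let $A'$ be any other group. Since $a$ is optimal for equal means, $\varphi(A\setminus\{i\})\ge\varphi(A')$. Hence $s(A')\ge s(A\setminus\{i\})/4$. With $p_{\max}\le2p_{\min}$, this gives $d\ge(M/K-1)/8$. As $M\ge800K^2$, we obtain $d-2\ge M/(10K)\ge\sqrt{8M}$. ∎

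**Lemma B.4 (Hiding one deviation).** *With collision sensing, suppose that at most one copy deviates in a round. Whatever means in $(0,1)^K$ the copies use, they can be coupled so that the spliced outcome is feasible.*

*Proof.* Let $j$ be the deviating copy, or any copy if none deviates. In the spliced game, every $i\ne j$ pulls $a_i$. Let $\chi_i$ be the probability that player $i$ is active and collides in copy $i$. Then
$$\chi_i\le4Mp_{\min}^2\quad\text{for all }i,\qquad\chi_i\ge(d-1)p_{\min}^2/2\quad\text{for }i\ne j.$$
In the spliced game, each player shares her arm with at least $d-2$ other players different from $j$. By Lemma B.3, their $\chi$ values add up to at least $4Mp_{\min}^2$. So $\chi_i\le C_k/2$ for each player $i$ on arm $k$, where $C_k$ is the sum of the $\chi$ values on that arm.

For each arm $k$, cut a circle of length $C_k$ into arcs of lengths $\chi_i$, one per player on the arm. Almost every pair of antipodal points belongs to two different players. Choose among the following exclusive cases.

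- For each arm $k$, with probability $C_k/2$, draw a uniform point of its circle. Report the owners of this point and of its antipode as active and colliding, and everyone else as inactive.
- For each player $i$, with probability $p_i-\chi_i$, report only $i$ as active, without collision.
- Otherwise, report everyone as inactive.

The first two kinds of cases have total probability at most $\sum_ip_i\le1$. Player $i$ collides with probability $\chi_i$ and is active without collision with probability $p_i-\chi_i$, as copy $i$ requires. Draw the rest of copy $i$, including her reward, conditionally on her status. Every resulting outcome is feasible. ∎

**Removing the horizon.** The sequence $V_T$ is nondecreasing. Suppose that it is bounded, and choose algorithms $\mathcal A_T$ whose regret at time $T$ is at most a constant $C$ on all three instances. Extend them arbitrarily beyond $T$.

A deterministic algorithm assigns an arm to each player and each finite sequence of observations. It is thus a point of a countable product of copies of $[K]$, which is compact and metrizable. The $\mathcal A_T$ are probability measures on this space, so a subsequence converges weakly. The regret at a fixed time depends on finitely many coordinates, and it is nondecreasing in time. The limit is therefore a single algorithm with regret at most $C$ at all times on all three instances. We show that it has linear regret on $\mu^0$.

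**Misleading the players in turn.** Under $\mu^1$ or $\mu^2$, this algorithm almost surely deviates finitely many times. Let $\eta=1/(4M)$. Choose $t_0$ such that, under $\mu^1$, a deviation after $t_0$ has probability at most $\eta$.

For $i=1,\dots,M$ in turn, let copy $i$ use the means $\mu^1$ up to round $t_{i-1}$, and $\nu^i$ afterwards. Its law is absolutely continuous with respect to a run under $\nu^i$, because only finitely many Bernoulli draws are changed. So it also deviates finitely many times almost surely. Choose $t_i>t_{i-1}$ such that it deviates after $t_i$ with probability at most $\eta$.

Copy $i$ deviates in $(t_0,t_{i-1}]$ with probability at most $\eta$. Under any coupling, the following event thus has probability at least $1-2M\eta=1/2$:
$$B=\{\text{for every }i,\text{ all deviations of copy }i\text{ after }t_0\text{ lie in }(t_{i-1},t_i]\}.$$

Define $\mathbb Q$ as follows.

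- Up to $t_0$, all copies are identical.
- In $(t_0,t_M]$, use Lemma B.4 as long as at most one copy deviates per round.
- After $t_M$, use the natural coupling as long as no copy deviates.

If the stated condition ever fails, stop splicing. From that round on, draw the outcomes from their true law under $\mu^0$, and let the copies continue independently.

All outcomes are feasible, and $N\le t_M$ for every $T$. On $B$, splicing never stops and $a$ is played at every round after $t_M$. Applying Lemma B.2 to the event that $a$ is played throughout $(t_M,T]$ gives
$$R_T(\mu^0)\ge\tfrac14\,\kappa^{2t_M}\,\Delta\,(T-t_M)\qquad\text{for all }T>t_M.$$
This contradicts the bound $C$. Hence $V_T\to\infty$. ∎
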